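\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{support}
\DeclareMathOperator{\opt}{opt}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\tilde O}

\begin{document}

\title{Kolmogorov Approximation of Makespan Distributions\\ Quadratically Faster than Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a randomised algorithm that approximates the makespan distribution of a series-parallel schedule with $n$ independent tasks to Kolmogorov distance $\varepsilon$ in time $\tO(n/\varepsilon)$, plus near-linear time for reading the input. Durations are integers written in binary. Simulation needs order $n/\varepsilon^2$ time for this problem, and the known trimming schemes are slower. Our bound also holds for task trees with minimum nodes, for project networks of bounded treewidth, and for the optimum of every monadic second-order optimisation problem with independent random weights on graphs of bounded treewidth. At a deadline that is missed with probability $p$, the error is essentially $\varepsilon\sqrt{p(1-p)}$. This is the rate of quantum amplitude estimation, obtained classically and for all deadlines at once. The main tool is an unbiased compression of probability tables whose errors accumulate with the height of a balanced decomposition of the schedule, and not with the number of compressions.
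\end{abstract}

\section{Introduction}

Two general approaches are used for estimating the probability that a schedule with random task durations misses a deadline. One is to simulate the schedule. The other is to propagate probability tables through it, compressing them whenever they grow too large~\cite{CSW,CW,CGW}. Some approximation is needed, because the exact problem is \#P-hard~\cite{Hagstrom,CSW}.

Our starting point is the work of Cohen, Grinshpoun and Weiss~\cite{CGW}, who show how to perform a single compression optimally. Their goal is the distribution of a whole schedule, and there two obstacles remain. First, the errors of $n$ compressions add up, so that a final error of $\varepsilon$ calls for tables of size $n/\varepsilon$. Second, the convolution of two tables is formed before it is compressed, which takes quadratic time. The resulting worst-case bounds are inferior to the $\tO(n/\varepsilon^2)$ cost of simulation. This paper removes both obstacles.

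We measure quality and size as in~\cite{CGW}. We write $F_X$ for the cumulative distribution function (cdf) of $X$, $|X|$ for the size of its support, and $d_K(X,X')=\sup_t|F_X(t)-F_{X'}(t)|$ for the Kolmogorov distance.

\begin{definition}
Let $\opt_m(Y)$ be the least value of $d_K(Y,Y')$ over all $Y'$ with $|Y'|\le m$. Let $\opt_m^+(Y)$ be the least value under the additional, one-sided, requirement $F_{Y'}\ge F_Y$.
\end{definition}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $X_1,\dots,X_n$ be independent random variables with values in $\{0,\dots,U\}$, given as tables of total size $I=\sum_i|X_i|$. Fix $\omega$, and let $Y$ be one of the following.
\begin{itemize}
\item[(a)] The value of a task tree of any depth, whose leaves are $X_1,\dots,X_n$ and whose internal nodes are $+$, $\max$ or $\min$.
\item[(b)] The length of a longest source--sink path in a directed acyclic graph of treewidth at most $\omega$ with arc lengths $X_1,\dots,X_n$.
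\item[(c)] The maximum or minimum weight of a set that satisfies a fixed monadic second-order (MSO) formula, in a graph of treewidth at most $\omega$ whose vertices and edges have weights $X_1,\dots,X_n$. We assume that such a set exists.
\end{itemize}
Given $\varepsilon,\delta\in(0,1/2)$, a randomised algorithm computes in time $\tO(I+n/\varepsilon)$ a cdf $\hat F$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
|\hat F(t)-F_Y(t)|\le\varepsilon\sqrt{F_Y(t)(1-F_Y(t))}+\delta\qquad\text{for all }t.
\end{equation}
With the same time and probability, for any given $m$, one can compute $Y'$ with $|Y'|\le m$ and $d_K(Y,Y')\le\opt_m(Y)+\varepsilon$. One can instead require $F_{Y'}\ge F_Y$ and $d_K(Y,Y')\le\opt_m^+(Y)+\varepsilon$.
\end{theorem}

Here $\tO$ hides a polynomial in $\log(IU/(\varepsilon\delta))$, which in (b) and (c) depends on $\omega$ and on the formula. As in~\cite{CGW}, arithmetic on probabilities has unit cost. We also charge unit cost for a uniform draw from $[0,1]$.

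Case (a) without $\min$ is the series-parallel problem that motivates~\cite{CGW}. Case (c) includes shortest paths, maximum flows, spanning trees and matchings. Neither the exponent of $n$ nor that of $1/\varepsilon$ can be lowered, since the input must be read and the output may need $\Omega(1/\varepsilon)$ entries. By~\eqref{eq:main}, a miss probability of order $p$ is obtained to relative error $\varepsilon$ in time $\tO(I+n/(\varepsilon\sqrt p))$, where simulation takes order $n/(\varepsilon^2p)$.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:alg} develops the algorithm for an abstract class of monotone computations. Section~\ref{sec:app} applies it to schedules and proves Theorem~\ref{thm:main}. Section~\ref{sec:disc} discusses what remains open.

\section{Related work}\label{sec:related}

The closest work is the line of papers on deadlines in hierarchical plans. Cohen, Shimony and Weiss~\cite{CSW} give a deterministic one-sided scheme for series-parallel schedules that runs in time $\tO(n^5/\varepsilon^2)$ for small $\varepsilon$. They also show by examples that the errors of their trimming operator do add up. Optimal compression of one explicit table is treated in~\cite{CW,CGW}; we use it only on the final table. Zhou, Wang and Reps~\cite{ZWR} analyse sums, maxima and minima of independent costs through moments. For uniformly distributed arc lengths, Ando gives an approximation scheme at bounded pathwidth~\cite{Ando17} and, in the identically distributed case, an exact $n^{O(\omega^2)}$ algorithm at treewidth $\omega$~\cite{Ando26}. For general tables with large $U$, the best bound we know of for any of (a)--(c) is the $\tO(I+n/\varepsilon^2)$ cost of simulation~\cite{DKW}.

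More is known for pure sums, through work on counting knapsack solutions~\cite{GMW,FJ,CMMZ}. Chen, Ma, Mao and Zhang~\cite[Theorem~4.1]{CMMZ} estimate one threshold probability of a weighted Bernoulli sum, with weights of polylogarithmic bit length, to additive error $\varepsilon$ in time $\tO(n+1/\varepsilon)$. On that special case their bound is better than ours. They split the threshold into dyadic scales and use a random period, as we do in Section~\ref{sec:product}. Their method then uses the product formula for the characteristic function of a sum, which is lost once sums and maxima alternate.

Other ways of beating the Monte Carlo rate are known. Quantum amplitude estimation~\cite{BHMT} estimates one probability $p$ with error $O(\sqrt{p(1-p)}/M+1/M^2)$ from $M$ coherent simulations. Array-RQMC~\cite{LLT} attains variance $O(M^{-3/2})$ with $M$ particles for certain one-dimensional Markov chains over a fixed number of steps. Unbiased compression is used in mergeable quantile summaries~\cite{ACHPWY}, where the operation is a union of data sets and not a product of distributions.

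Several of our ingredients come from elsewhere. The feedback rule in Section~\ref{sec:balance} adapts the self-balancing walk of Alweiss, Liu and Sawhney~\cite{ALS} to a known target mean, and its tail analysis follows the method of Dwivedi and Mackey~\cite{DM}. It is also related to online thinning~\cite{DFGR} and to its linear-feedback version~\cite{EJJ}. Reducing an inequality to a few equalities~\cite{VW} and convolving modulo a random prime~\cite{CL} are standard. The depth in Section~\ref{sec:merge} is the band depth of L\'opez-Pintado and Romo~\cite{LR}. What is new, to our knowledge, is a compression whose variance is a $\tO(M^{-2})$ \emph{fraction} of the variance of each relevant query, and which is computed from two tables in time near-linear in their size $M$.

\section{An algorithm for monotone computations}\label{sec:alg}

For a measure $\mu$ we write $\mu(f)=\int f\,d\mu$, and $\Var_\mu f$ is the variance of $f$ under $\mu$. Without a subscript, $\E$ and $\Var$ refer to the random choices of the algorithm. Vectors are compared coordinatewise, and $\wedge,\vee$ denote the coordinatewise minimum and maximum.

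\subsection{Summary trees}

Fix a constant $k$. A \emph{test} is a subset of $\mathbb Z^k\times\mathbb Z^k$ defined by an AND/OR formula in at most $k$ inequalities of the form
\[
x_i+y_j\le c,\qquad 0\le i,j\le k,\quad c\in\mathbb Z,
\]
with the convention $x_0=y_0=0$. Every test is closed downwards.

\begin{definition}\label{def:tree}
A \emph{summary tree} of width $k$ for $Y$ is a binary tree with leaves $1,\dots,n$, in which each node $v$ carries a random vector $S_v\in\{0,\dots,2^B-1\}^k$, such that:
\begin{itemize}
\item[(S1)] At leaf $i$, $S_i$ is a nondecreasing function of $X_i$. At a node $v$ with children $v',v''$, we have $S_v=f_v(S_{v'},S_{v''})$ with $f_v$ nondecreasing. These functions can be evaluated in time polynomial in $B$. The first coordinate at the root is $Y$.
\item[(S2)] For every internal node $v$, every $t$, and every assignment to the variables that are not below $v$, there is a test $Q$ such that $Y\le t$ if and only if $(S_{v'},S_{v''})\in Q$.
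\end{itemize}
\end{definition}

\begin{example}
If $Y=X_1+\dots+X_n$, take any binary tree and let $S_v$ be the sum below $v$. The tests are $x_1+y_1\le c$, so the width is $1$.
\end{example}

Let $h$ be the height of the tree and $\mu_v$ the law of $S_v$. In this section, constants depend on $k$, and $\tO$ hides polynomials in $h$, in $B$ and in the logarithms of the sizes and inverse error parameters.

Once $t$ and the variables not below $v$ are fixed, the indicator of $Y\le t$ is a function of $S_v$. Let $\mathcal G_v$ be the convex hull of all these functions on $\supp(\mu_v)$. These are the queries that the rest of the schedule can put to a table stored at $v$.

\begin{definition}\label{def:approx}
A random probability measure $\hat\mu$ on $\supp(\mu_v)$ is a \emph{$(\rho,\tau)$-approximation at $v$} if $\E\hat\mu=\mu_v$ and
\[
\Var\hat\mu(g)\le\rho\Var_{\mu_v}g+\tau\qquad\text{for all }g\in\mathcal G_v .
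\]
\end{definition}

An independent sample of size $M$ has $\rho=1/M$. We will achieve $\rho=\tO(1/M^2)$ with a negligible $\tau$. The reason for this definition is that the values of $\rho$ at two siblings do not add.

\begin{lemma}\label{lem:product}
Let $\hat\mu',\hat\mu''$ be independent $(\rho,\tau')$- and $(\rho,\tau'')$-approximations at the children of $v$. Let $g\in\mathcal G_v$ and $G=g\circ f_v$. Then
\[
\Var\big[(\hat\mu'\otimes\hat\mu'')(G)\big]\le\rho\Var_{\mu_v}g+\tau'+\tau''.
\]
\end{lemma}
\begin{proof}
Write $\mu'=\mu_{v'}$ and $\mu''=\mu_{v''}$. Each $y\in\supp(\mu'')$ is produced by some assignment below $v''$, so $G(\cdot,y)\in\mathcal G_{v'}$. Likewise $G(x,\cdot)\in\mathcal G_{v''}$. Condition on $\hat\mu''$. The function $\int G(\cdot,y)\,d\hat\mu''(y)$ lies in $\mathcal G_{v'}$. By convexity of the variance, the conditional variance is therefore at most
\[
\rho\int\Var_{\mu'}G(\cdot,y)\,d\hat\mu''(y)+\tau'.
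\]
The conditional mean is $\hat\mu''(\bar G)$, where $\bar G=\int G(x,\cdot)\,d\mu'(x)\in\mathcal G_{v''}$. Hence the total variance is at most
\[
\rho\Big(\int\Var_{\mu'}G(\cdot,y)\,d\mu''(y)+\Var_{\mu''}\bar G\Big)+\tau'+\tau'' .
\]
The bracket equals $\Var_{\mu'\otimes\mu''}G=\Var_{\mu_v}g$.
\end{proof}

\subsection{Balancing a sample}\label{sec:balance}

Let $\nu$ be a finitely supported distribution from which we can sample. Let $\varphi$ assign to each point a $0/1$ vector with exactly $L$ ones, and suppose that $\bar\varphi=\nu(\varphi)$ is known. Algorithm~\ref{alg:balance} reweights a sample so that its average of $\varphi$ stays close to $\bar\varphi$. Throughout, $\tau\in(0,1)$.

\begin{algorithm}[ht]
\DontPrintSemicolon
$\gamma\gets 1/\big(128L\ln(128N^3/\tau^2)\big)$, $R_0\gets0$\;
\For{$j\gets1$ \KwTo $N$}{
 Draw $z_j,z_j'$ independently from $\nu$\;
 $\Delta_j\gets\varphi(z_j)-\varphi(z_j')$, $\eta_j\gets\gamma\langle R_{j-1},\Delta_j\rangle$\;
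 $R_j\gets R_{j-1}+(\frac12-\eta_j)\varphi(z_j)+(\frac12+\eta_j)\varphi(z_j')-\bar\varphi$\;
}
\lIf{some $|\eta_j|>1/4$}{\Return{the $2N$ points with equal weights}}
\Return{each $z_j$ with weight $(\frac12-\eta_j)/N$ and each $z_j'$ with weight $(\frac12+\eta_j)/N$}
\caption{$balance(\nu,\varphi,\bar\varphi,N,\tau)$}\label{alg:balance}
\end{algorithm}

\begin{proposition}\label{prop:balance}
The output $\pi$ of $balance$ can be coupled with a random probability measure $\pi^*$ on at most $2N$ points of $\supp(\nu)$ so that $\Pr(\pi^*\ne\pi)\le\tau$, $\E\pi^*=\nu$, and
\begin{equation}\label{eq:balance}
\Var\pi^*(f)\le\frac{\|u\|_2^2}{\gamma N^2}+\frac4N\,\nu\big((f-\langle u,\varphi\rangle)^2\big)+\tau
\end{equation}
for every $f\colon\supp(\nu)\to[0,1]$ and every vector $u$.
\end{proposition}
\begin{proof}
Let $\pi^0$ be the possibly signed measure described in the last line, whether or not that line is reached.

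\emph{Second moments.} For any real function $f$ put
\[
D_j(f)=\tfrac12\big(f(z_j)+f(z_j')\big)-\nu(f)-\eta_j\big(f(z_j)-f(z_j')\big).
\]
Then $\pi^0(f)-\nu(f)=\frac1N\sum_jD_j(f)$ and $R_j-R_{j-1}=D_j(\varphi)$. Given the earlier rounds, $D_j(f)$ has mean $-2\gamma\langle R_{j-1},\Cov_\nu(\varphi,f)\rangle$. Let $\Sigma$ be the covariance matrix of $\varphi$, and let $A=\Id-2\gamma\Sigma$. Since $2\Sigma=\E\Delta_j\Delta_j^{\mathsf T}$ and $\|\Delta_j\|^2\le2L$, we have $0\preceq A\preceq\Id$. The conditional mean of $R_j$ is $AR_{j-1}$. Hence $\E R_j=0$ and $\E\pi^0=\nu$.

We claim that $C_j=\E R_jR_j^{\mathsf T}$ satisfies
\begin{equation}\label{eq:cov}
C_j\preceq\Id/(2\gamma)\qquad\text{and}\qquad C_j\preceq j\Sigma .
\end{equation}
Assume this for $j-1$. Given $z_j,z_j'$, the variable $\eta_j$ has mean $0$ and second moment at most $\gamma L\le1/4$. Therefore, for every $f$,
\begin{equation}\label{eq:step}
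\E D_j(f)^2\le\tfrac12\Var_\nu f+\tfrac14\cdot2\Var_\nu f=\Var_\nu f .
\end{equation}
The vector $R_j-AR_{j-1}$ is $D_j(\varphi)$ minus its conditional mean, so by~\eqref{eq:step} its covariance is at most $\Sigma$. Thus $C_j\preceq AC_{j-1}A+\Sigma$. Now~\eqref{eq:cov} follows from $A^2\preceq A$ and $A\Sigma A\preceq\Sigma$.

Decompose any function as $r=r_1+r_2$, with $r_1$ linear in $\varphi$ and $\Cov_\nu(\varphi,r_2)=0$. The second bound in~\eqref{eq:cov} gives $\E(\sum_jD_j(r_1))^2\le N\Var_\nu r_1$. The $D_j(r_2)$ are martingale differences, so~\eqref{eq:step} gives the same bound for $r_2$. Hence $\E(\pi^0(r)-\nu(r))^2\le2\Var_\nu r/N$. Apply this to $r=f-\langle u,\varphi\rangle$, and apply the first bound in~\eqref{eq:cov} to $\langle u,R_N\rangle/N$. It follows that $\E(\pi^0(f)-\nu(f))^2$ is at most the sum of the first two terms in~\eqref{eq:balance}.

\emph{Tails.} We show by induction that $\E e^{\langle\theta,R_j\rangle}\le e^{\|\theta\|^2/\gamma}$ whenever $\|\theta\|^2\le1/(8L)$. Put $V=\langle\theta,\varphi(z_j)-\bar\varphi\rangle$, define $V'$ in the same way from $z_j'$, and put $\theta'=\theta-\gamma\langle\theta,\Delta_j\rangle\Delta_j$. Then
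\[
\langle\theta,R_j\rangle=\langle\theta',R_{j-1}\rangle+\tfrac12(V+V'),\qquad
\|\theta'\|^2\le\|\theta\|^2-\gamma(V-V')^2 .
\]
Conditioning on $z_j,z_j'$ reduces the claim to $\E e^T\le1$ for $T=\frac12(V+V')-(V-V')^2$. Each of $|V|,|V'|,|V-V'|$ is at most $1/2$, so $e^T\le1+T+T^2$. Moreover $\E T=-2\E V^2$, and
\[
\E T^2\le\tfrac12\E(V+V')^2+\tfrac12\E(V-V')^2=2\E V^2 .
\]
This proves the claim. Since $\Delta_j$ is independent of $R_{j-1}$, we may take $\theta=\pm\Delta_j/(16L)$ and obtain $\Pr(|\eta_j|>1/4)\le2e^{-1/(128L\gamma)}$. So the probability $q$ that some $|\eta_j|$ exceeds $1/4$ is at most $\tau^2/(64N^2)$.

\emph{Removing the bias.} We have $\|\pi^0\|_1\le1+\frac2N\sum_j|\eta_j|$, so $\E\|\pi^0\|_1^2\le4$. By Cauchy--Schwarz, $\|\E\pi-\nu\|_1\le3\sqrt q$. A maximal coupling thus gives a fixed Markov kernel that takes $\E\pi$ to $\nu$ and moves mass at most $\frac32\sqrt q$. Obtain $\pi^*$ by moving each of the $2N$ weighted points of $\pi$ at random according to this kernel. Then $\E\pi^*=\nu$. Every weight is at least $1/(4N)$, so the expected number of points that move is at most $6N\sqrt q\le3\tau/4$. Hence $\pi^*=\pi=\pi^0$ with probability at least $1-\tau$. On the remaining event $|\pi^*(f)-\nu(f)|\le1$, which gives~\eqref{eq:balance}.
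\end{proof}

The measure $\pi^*$ is used only in the analysis. In an \emph{ideal run} of the algorithms below, every call to $balance$ returns $\pi^*$ in place of $\pi$, at no extra cost. We analyse ideal runs until the proof of Theorem~\ref{thm:correct}.

\subsection{Compressing a product without forming it}\label{sec:product}

We now choose features whose means under a product measure can be computed exactly. All vectors here lie in $\{0,\dots,2^B-1\}^k$. For indices $0\le i,j\le k$, write $s_\ell=\lfloor x_i/2^\ell\rfloor+\lfloor y_j/2^\ell\rfloor$.

A \emph{shape} $\sigma$ is a list of $k$ triples $(i,j,\ell)$ with $0\le\ell\le B$. Its \emph{key} $\kappa_\sigma(x,y)$ is the integer whose $2k$ digits in base $2^{B+1}$ are the values $s_\ell,s_{\ell+1}$ of these triples. Keys are additive:
\begin{equation}\label{eq:additive}
\kappa_\sigma(x,y)=\kappa_\sigma(x,0)+\kappa_\sigma(0,y).
\end{equation}
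A \emph{cell} is a shape together with a value of its key. We also regard it as the set of pairs $(x,y)$ with that key. There are $L=((k+1)^2(B+1))^k$ shapes, and keys have $K=2k(B+1)$ bits. Put $\Lambda=(6(B+1))^k$.

\begin{lemma}\label{lem:cells}
Every test, and the complement of every test, is a disjoint union of at most $\Lambda$ cells.
\end{lemma}
\begin{proof}
We partition the domain into at most $6(B+1)$ sets on which a given inequality $x_i+y_j\le c$ has constant truth value, each set being specified by a level $\ell$ and a value of $(s_\ell,s_{\ell+1})$. The common refinement for $k$ inequalities then proves the lemma.

If $c\notin[0,2^{B+1})$, the truth value is constant, and the single set $s_B=s_{B+1}=0$ suffices. Otherwise put $c_\ell=\lfloor c/2^\ell\rfloor$. Call level $\ell$ \emph{decided} if $s_\ell>c_\ell$ or $s_\ell\le c_\ell-2$. The inequality is false in the first case and true in the second. Level $B+1$ is undecided. Since $s_\ell-2s_{\ell+1}\in\{0,1,2\}$ and $c_\ell-2c_{\ell+1}\in\{0,1\}$, every level below a decided level is decided.

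So for each pair, either there is a unique $\ell\in\{1,\dots,B\}$ that is decided while $\ell+1$ is not, or level $1$ is undecided. In the latter case take $\ell=0$, where $s_0=x_i+y_j$. For each $\ell$ this leaves at most two values of $s_{\ell+1}$ and, for each of them, three values of $s_\ell$.
\end{proof}

\begin{algorithm}[ht]
\DontPrintSemicolon
Choose $p$ uniformly among the first $N$ primes\;
Let $\varphi_{\sigma,r}(x,y)=\one[\kappa_\sigma(x,y)\equiv r\pmod p]$ for each shape $\sigma$ and residue $r$\;
Compute $\bar\varphi=(\alpha\otimes\beta)(\varphi)$ by $L$ cyclic convolutions of length $p$\;
\Return{$balance(\alpha\otimes\beta,\varphi,\bar\varphi,N,\tau)$}
\caption{$prodApprox(\alpha,\beta,N,\tau)$}
\end{algorithm}

\begin{proposition}\label{prop:prod}
In an ideal run, the output $\pi$ of $prodApprox$ satisfies $\E\pi=\alpha\otimes\beta$. For every $G\colon\supp(\alpha\otimes\beta)\to[0,1]$,
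\begin{equation}\label{eq:mc}
\Var\pi(G)\le4(\alpha\otimes\beta)(G^2)/N+\tau .
\end{equation}
If $G=\sum_Cu_C\one_C$ on this support, where $C$ ranges over cells, then also
\begin{equation}\label{eq:fast}
\Var\pi(G)\le H_N\|u\|_2^2/N^2+\tau,\qquad H_N=128L\ln(128N^3/\tau^2)+8KL .
\end{equation}
\end{proposition}
\begin{proof}
Let $\nu=\alpha\otimes\beta$. The output is unbiased for every $p$, so we may average~\eqref{eq:balance} over $p$. The zero vector gives~\eqref{eq:mc}.

For~\eqref{eq:fast}, group the cells of each shape into buckets by the residue of their key. In each bucket $(\sigma,r)$ choose a cell $C^*$ of largest $\nu$-mass, and set $\bar u_{\sigma,r}=u_{C^*}$ (or $0$ if the bucket is empty). Then $\|\bar u\|_2\le\|u\|_2$. Also $G-\langle\bar u,\varphi\rangle=\sum_\sigma e_\sigma$, where $e_\sigma=u_C-u_{C^*}$ on each cell $C$ of shape $\sigma$.

Let $o(C)$ be the total mass of the other cells in the bucket of $C$. If $C\ne C^*$ then $\nu(C)\le\nu(C^*)\le o(C)$. Hence one bucket contributes to $\nu(e_\sigma^2)$ at most
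\[
2\sum_{C\ne C^*}\nu(C)\,(u_C^2+u_{C^*}^2)\le2\sum_Cu_C^2\,o(C).
\]
The difference of two distinct keys has at most $K$ prime factors, so $\E\,o(C)\le K/N$. By Cauchy--Schwarz over the shapes, $\E\,\nu((G-\langle\bar u,\varphi\rangle)^2)\le2KL\|u\|_2^2/N$. Now use~\eqref{eq:balance} with $\bar u$.
\end{proof}

\begin{proposition}\label{prop:prodtime}
If the tables of $\alpha$ and $\beta$ have $s$ entries in total, $prodApprox$ takes time $\tO(s+N)$.
\end{proposition}
\begin{proof}
The first $N$ primes have size $\tO(N)$ and are found by a sieve. By~\eqref{eq:additive}, the law of $\kappa_\sigma\bmod p$ is a cyclic convolution of two histograms, which the FFT computes in time $\tO(s+N)$. In $balance$ we store $R_j+j\bar\varphi$. Each round then reads and changes at most $2L$ coordinates, and draws its samples by binary search.
\end{proof}

\subsection{Making the error proportional to the variance}\label{sec:merge}

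The bound~\eqref{eq:fast} has the right order in $N$, but it is absolute. Definition~\ref{def:approx} asks for a much smaller error on queries that depend only on rare events. We therefore give smaller weights to points that are extreme in the following sense.

For a list $P=(p_1,\dots,p_M)$ of vectors, the \emph{depth} of $x$ is
\[
d_P(x)=\#\{i<j:\ p_i\wedge p_j\le x\le p_i\vee p_j\}.
\]
The \emph{layer} of $x$ is the least integer $a\ge0$ with $d_P(x)<4^a$. We take $M\ge2$ to be a power of two. Then $2^a\le M$, so there are at most $J=1+\log_2M$ layers.

\begin{algorithm}[ht]
\DontPrintSemicolon
Simulate the subtrees of $v'$ and $v''$ afresh, $M$ times each, obtaining independent samples $P'$ from $\mu_{v'}$ and $P''$ from $\mu_{v''}$\;
Write $\hat\mu'=\sum_am'_a\alpha_a$, where $\alpha_a$ is $\hat\mu'$ conditioned on layer $a$ of $P'$\;
Write $\hat\mu''=\sum_bm''_b\beta_b$ in the same way, using $P''$\;
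\For{all $a,b$ with $m_{ab}=m'_am''_b>0$}{
 $w_{ab}\gets2^{a+b}/M^3$, $N_{ab}\gets\lceil m_{ab}/w_{ab}\rceil$\;
 $\pi_{ab}\gets prodApprox(\alpha_a,\beta_b,N_{ab},\tau)$\;
}
\Return{the image under $f_v$ of $\pi=\sum_{a,b}m_{ab}\pi_{ab}$}
\caption{$merge(v,\hat\mu',\hat\mu'',M,\tau)$}
\end{algorithm}

In the rest of this subsection, $Z=(S_{v'},S_{v''})$ and $\nu=\mu_{v'}\otimes\mu_{v''}$ is its law. We use Harris's inequality~\cite{Harris,EPW}: two functions of independent real random variables that are both nondecreasing, or both nonincreasing, have nonnegative covariance. By (S1), this applies to monotone functions of $Z$.

\begin{lemma}\label{lem:meet}
Let $\tilde Z$ be an independent copy of $Z$. If $E$ is an intersection of two tests, then $\Pr(Z\wedge\tilde Z\in E)\le256^k\nu(E)$. If $E$ is an intersection of two complements of tests, the same holds with $\vee$ in place of $\wedge$.
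\end{lemma}
\begin{proof}
Write $Z=(S,T)$ and $\tilde Z=(\tilde S,\tilde T)$. For fixed $y$, the condition $(x,y)\in E$ is an AND/OR formula in at most $2k$ inequalities $x_i\le c$. Such an inequality holds for $S\wedge\tilde S$ exactly when it holds for $S$ or for $\tilde S$. So if $(S\wedge\tilde S,y)\in E$, there are sets $A_1,A_2$ of these inequalities such that $S$ satisfies $A_1$, $\tilde S$ satisfies $A_2$, and $A_1\cup A_2$ implies the formula. For each such pair of sets, Harris's inequality gives
\[
\Pr(S\text{ satisfies }A_1)\Pr(S\text{ satisfies }A_2)\le\Pr(S\text{ satisfies }A_1\cup A_2)\le\Pr((S,y)\in E).
\]
There are at most $16^k$ pairs. Thus replacing $S\wedge\tilde S$ by $S$ costs a factor of at most $16^k$. Replacing $T\wedge\tilde T$ by $T$ then costs the same factor. The second claim is symmetric.
\end{proof}

Let $G=\sum_Q\lambda_Q\one_Q$ be a convex combination of indicators of tests. Define
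\begin{equation}\label{eq:split}
G_-=\sum_{\nu(Q)\le1/2}\lambda_Q\one_Q,\qquad G_+=\sum_{\nu(Q)>1/2}\lambda_Q\one_{Q^c}.
\end{equation}
Both take values in $[0,1]$, and $G$ differs from $G_--G_+$ by a constant.

\begin{lemma}\label{lem:var}
$\nu(G_-^2)+\nu(G_+^2)\le(8k)^{2k}\Var_\nu G$.
\end{lemma}
\begin{proof}
For each of the $2k$ coordinates, let $z_i$ be the least integer with $\Pr(Z_i>z_i)\le1/(8k)$. Then $\Pr(Z\le z)\ge3/4$. Also $\Pr(Z_i\ge z_i)>1/(8k)$, so Harris's inequality gives $\Pr(Z\ge z)\ge\zeta$, where $\zeta=(8k)^{-2k}$. A test that contains a point $z'\ge z$ contains every point below $z$, and so has measure at least $3/4$. Hence $G_-$ vanishes on the event $Z\ge z$. By Cauchy--Schwarz, $\nu(G_-)^2\le(1-\zeta)\nu(G_-^2)$, that is, $\Var_\nu G_-\ge\zeta\,\nu(G_-^2)$.

The same argument with the order reversed applies to $G_+$. Finally, $G_-$ and $-G_+$ are both nonincreasing, so $\Var_\nu G\ge\Var_\nu G_-+\Var_\nu G_+$.
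\end{proof}

Since $N_{ab}\le M^3$, the constant in~\eqref{eq:fast} is always at most $H=H_{M^3}$. Put
\[
\rho_0=16\,(128k)^{2k}H\Lambda J^2/M^2=\tO(M^{-2}).
\]

\begin{proposition}\label{prop:merge}
Let $\hat\mu',\hat\mu''$ be independent $(\rho,\tau')$- and $(\rho,\tau'')$-approximations at the children of $v$. Then an ideal run of $merge$ returns a $(\rho+\rho_0,\ \tau'+\tau''+4\tau)$-approximation at $v$.
\end{proposition}
\begin{proof}
Let $\Var_0$ denote the variance conditional on $\hat\mu',\hat\mu'',P',P''$. Under this conditioning the $\pi_{ab}$ are independent, and $\pi$ has mean $\hat\mu'\otimes\hat\mu''$. In particular the output is unbiased. Let $g\in\mathcal G_v$ and $G=g\circ f_v$. By Lemma~\ref{lem:product} and the law of total variance, it suffices to show that
\begin{equation}\label{eq:goal}
\E\Var_0\pi(G)\le\rho_0\Var_\nu G+4\tau .
\end{equation}
By (S2), $G$ agrees on $\supp(\nu)$ with a convex combination of indicators of tests. Split it as in~\eqref{eq:split}. Since $\pi$ has total mass one, $\Var_0\pi(G)\le2\Var_0\pi(G_-)+2\Var_0\pi(G_+)$. We bound
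\[
\Var_0\pi(G_-)=\sum_{a,b}m_{ab}^2\Var_0\pi_{ab}(G_-)
\]
by Proposition~\ref{prop:prod}, using $m_{ab}/N_{ab}\le w_{ab}$. The additive terms $\tau$ contribute at most $\tau$ in total, and we set them aside.

\emph{Pairs with $a=0$ or $b=0$.} Here $w_{ab}\le M^{-2}$. By~\eqref{eq:mc}, these pairs together contribute at most $4M^{-2}(\hat\mu'\otimes\hat\mu'')(G_-^2)$. The expectation of this is $4M^{-2}\nu(G_-^2)$.

\emph{A pair with $a,b\ge1$.} Let $\Omega_{ab}$ consist of the points $(x,y)\in\supp(\nu)$ with $x$ in layer $a$ and $y$ in layer $b$. Decompose each test $Q$ of $G_-$ by Lemma~\ref{lem:cells}. If a cell $C$ meets $\Omega_{ab}$, let $u_C$ be the sum of $\lambda_Q$ over the tests whose decomposition uses $C$. Otherwise let $u_C=0$. Then $G_-=\sum_Cu_C\one_C$ on $\Omega_{ab}$. Two decompositions share at most $\Lambda$ cells, so
\[
\|u\|_2^2\le\Lambda\sum_{Q,Q'}\lambda_Q\lambda_{Q'}\,\one[Q\cap Q'\cap\Omega_{ab}\ne\emptyset],
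\]
where $Q,Q'$ range over the tests of $G_-$.

Let $W(Q,Q')$ be the number of choices of $i<j$ and $i'<j'$ for which
\[
(p'_i\wedge p'_j,\ p''_{i'}\wedge p''_{j'})\in Q\cap Q'.
\]
By Lemma~\ref{lem:meet}, $\E W(Q,Q')\le\frac14M^4\,256^k\,\nu(Q\cap Q')$. Suppose that $(x,y)\in Q\cap Q'\cap\Omega_{ab}$. Since $Q\cap Q'$ is closed downwards,
\[
W(Q,Q')\ge d_{P'}(x)\,d_{P''}(y)\ge4^{a+b-2}=M^6w_{ab}^2/16 .
\]
By~\eqref{eq:fast}, the pair therefore contributes at most
\[
Hw_{ab}^2\|u\|_2^2\le16H\Lambda M^{-6}\sum_{Q,Q'}\lambda_Q\lambda_{Q'}W(Q,Q').
\]
As $\sum_{Q,Q'}\lambda_Q\lambda_{Q'}\nu(Q\cap Q')=\nu(G_-^2)$, the expectation of this is at most $4\cdot256^kH\Lambda M^{-2}\nu(G_-^2)$.

There are at most $J^2$ pairs, so
\[
\E\Var_0\pi(G_-)\le8\cdot256^kH\Lambda J^2M^{-2}\,\nu(G_-^2)+\tau .
\]
The same proof, with complements of tests and with $\vee$, gives this bound for $G_+$. Lemma~\ref{lem:var} now yields~\eqref{eq:goal}.
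\end{proof}

The small weights are affordable because shallow layers have small mass, whatever the distribution.

\begin{proposition}\label{prop:mergetime}
In the setting of Proposition~\ref{prop:merge}, the output has expected size $O(MJ^2)$. The expected time is $\tO(Mn_v+s)$, where $n_v$ is the number of leaves below $v$ and $s$ is the expected total size of $\hat\mu'$ and $\hat\mu''$.
\end{proposition}
\begin{proof}
Let $r=2^{2^k}+1$. Apply the Erd\H{o}s--Szekeres theorem to each coordinate in turn. It shows that every sequence of $r$ vectors has a subsequence of length three that is weakly monotone in each coordinate. The middle vector of this triple lies in the box spanned by the other two. By averaging over $r$-subsets, any list of $q\ge r$ vectors contains at least $\binom q3/\binom r3$ triples in which one vector lies in the box of the other two.

Draw $M+1$ independent vectors from $\mu_{v'}$. Let $q$ be the number of them whose depth with respect to the other $M$ is less than $4^a$. If $q\ge r$, then $\binom q3/\binom r3\le q4^a$. So $q=O(2^a)$ always. By exchangeability, layer $a$ has expected $\mu_{v'}$-mass $O(2^a/M)$. Since $\hat\mu'$ is unbiased and independent of $P'$, we get $\E m'_a=O(2^a/M)$. Likewise $\E m''_b=O(2^b/M)$. These two masses are independent, so
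\[
\E N_{ab}\le1+O(2^{a+b}/M^2)/w_{ab}=O(M).
\]
This bounds the size of the output.

The simulations take time $\tO(Mn_v)$, once cumulative tables of the $X_i$ have been prepared. The depth $d_P(x)$ is determined by the number of $p_i$ for which $p_i-x$ has each of the $3^k$ sign patterns. A range tree, built in time $\tO(M)$, gives these numbers in time $\tO(1)$ per point. Proposition~\ref{prop:prodtime} covers the remaining work.
\end{proof}

\subsection{The whole tree}

For each $M$, set $\tau=\delta^2/(64nJ^2)$. Choose the least power of two $M\ge2$ for which $h\rho_0\le\varepsilon^2/16$. Then $M=\tO(1/\varepsilon)$.

A \emph{pass} stores the exact table of $\mu_i$ at each leaf $i$ and applies $merge$ at all internal nodes from the bottom up, always with fresh randomness. It outputs the cdf of the first coordinate of the root table. We have $\sum_vn_v\le n(h+1)$. So by Proposition~\ref{prop:mergetime}, the expected time of an ideal pass is at most some explicit $T_0=\tO(I+n/\varepsilon)$.

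\begin{algorithm}[ht]
\DontPrintSemicolon
Let $r$ be the least odd integer with $r\ge8(B+\ln(1/\delta))$\;
\For{$i\gets1$ \KwTo $r$}{
 Run an independent pass for at most $16T_0$ steps\;
 Let $F_i$ be its output, or the cdf of the constant $0$ if it has not finished\;
}
\Return{the pointwise median $\hat F$ of $F_1,\dots,F_r$}
\caption{$treeApprox(\varepsilon,\delta)$}
\end{algorithm}

\begin{theorem}\label{thm:correct}
On any summary tree for $Y$, $treeApprox$ returns a cdf that satisfies~\eqref{eq:main} with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
The leaf tables are $(0,0)$-approximations, and the tables at two siblings are independent. By Proposition~\ref{prop:merge} and induction on the height, the root table of an ideal pass is an $(h\rho_0,4n\tau)$-approximation. Fix $t$. The indicator that the first coordinate is at most $t$ belongs to $\mathcal G_{\mathrm{root}}$. So the ideal estimate of $F_Y(t)$ is unbiased, with variance at most
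\[
\big(\varepsilon^2F_Y(t)(1-F_Y(t))+\delta^2\big)/16 .
\]
By Chebyshev's inequality it violates~\eqref{eq:main} at $t$ with probability at most $1/16$. By Markov's inequality the ideal pass exceeds the time limit with probability at most $1/16$.

A pass calls $balance$ at most $nJ^2$ times. Coupling the calls one by one, the actual and the ideal pass differ with probability at most $nJ^2\tau\le1/64$. Hence each $F_i$ violates~\eqref{eq:main} at $t$ with probability less than $1/4$. By Hoeffding's inequality the median does so with probability at most $e^{-r/8}\le\delta2^{-B}$. A union bound over $t\in\{0,\dots,2^B-1\}$ completes the proof, since a pointwise median of cdfs on this set is again such a cdf.
\end{proof}

\begin{theorem}\label{thm:time}
The running time of $treeApprox$ is $\tO(I+n/\varepsilon)$.
\end{theorem}
\begin{proof}
The passes take at most $16rT_0$ steps, which also bounds the total size of their outputs. The median is found by sorting the jump points and sweeping over them.
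\end{proof}

\section{Application to schedules and networks}\label{sec:app}

It remains to build summary trees of constant width and polylogarithmic height. All values below lie in $\{0,\dots,nU\}$, so $B=O(\log(nU))$ suffices.

\begin{proposition}\label{prop:task}
In case (a), a summary tree of width $5$ and height $O(\log^2n)$ can be built in near-linear time.
\end{proposition}
\begin{proof}
We use the usual tree contraction. Make the task tree binary and split it into heavy paths, each of which continues from a node to a child with the most leaves. A root--leaf path meets $O(\log n)$ heavy paths.

Consider one heavy path. An internal node on it, whose light child has value $z$, acts on the value $\xi$ coming from below as $\xi+z$, $\max(\xi,z)$ or $\min(\xi,z)$. The leaf $i$ at the bottom acts as $\xi+X_i$ on the input $\xi=0$. Let the triple $(a,b,c)$ stand for the map $\xi\mapsto\min(\max(\xi+a,b),c)$. On all inputs that occur, the three actions are represented by $(z,0,nU)$, $(0,z,nU)$ and $(0,0,z)$. Applying $(a,b,c)$ and then $(a',b',c')$ gives
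\[
\big(a+a',\ \max(b+a',b'),\ \min(\max(c+a',b'),c')\big).
\]
Compose the triples of each heavy path along a balanced binary tree. At the root of this tree, evaluate the composition at $0$ to get the value $z$ of the top of the path. Store there the triple in which $z$ is used by the parent path, or $Y$ itself if there is no parent path. Linking these trees gives height $O(\log^2n)$. All the maps are nondecreasing, so (S1) holds after padding with zeros.

For (S2), consider a node that joins two adjacent segments of a heavy path, and fix the variables not below it. This fixes the input $\xi$ of the lower segment. It also makes $Y$ a nondecreasing function of the output of the upper segment, which is
\[
\min\big(\max(\xi+a+a',\,b+a',\,b'),\ \max(c+a',\,b'),\ c'\big).
\]
So $Y\le t$ if and only if this output is at most some fixed integer. That is an AND/OR formula in five inequalities of the permitted form.
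\end{proof}

\begin{proposition}\label{prop:tw}
In cases (b) and (c), a summary tree of constant width and height $O(\log^2n)$ can be built in near-linear time.
\end{proposition}
\begin{proof}
In both cases $Y$ is the maximum or minimum of $\sum_{i\in A}X_i$ over the sets $A$ of a nonempty family $\mathcal A$. Suppose that $\mathcal A$ is recognised by a deterministic bottom-up automaton with $d$ states on a binary tree with leaves $1,\dots,n$. Leaf $i$ reads whether $i\in A$, and the transitions may depend on the node.

For each state that can be reached at $v$, let $S_v$ record the optimal weight of a set of leaves below $v$ that reaches it. At the root, record $Y$. Each entry is a maximum (or minimum) of sums $x_i+y_j$ of entries of the children, so (S1) holds. If the variables not below $v$ are fixed, then $Y$ is the maximum (or minimum) of $x_i+y_j+c_{ij}$. Here $(i,j)$ ranges over the pairs of reachable states that have an accepted completion, and $c_{ij}$ is the optimal weight of such a completion. So (S2) holds with $k=d^2$.

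It remains to find the tree and the automaton. For fixed $\omega$, a rooted binary tree decomposition of width at most $3\omega+2$ and height $O(\log n)$ can be computed in linear time~\cite{BH}. Assign each weighted element to one bag that contains it. At each bag, join its elements and its child subtrees by a balanced binary tree. The height is $O(\log^2n)$.

In case (b), let $\partial v$ consist of the source, the sink, and the vertices that meet both an arc below $v$ and an arc not below $v$. Vertices of the last kind lie in one bag, so $|\partial v|\le3\omega+5$. The state of an arc set is its vector of net outflows, obtained by adding the vectors of the children. The automaton enters a permanent rejecting state if an entry is outside $\{-1,0,1\}$, or is nonzero outside $\partial v$. At the root it accepts when the net outflow is $1$ at the source and $-1$ at the sink. Every source--sink path is accepted. Conversely, an accepted set decomposes into one such path and directed cycles, and the graph has no directed cycles.

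In case (c) we use the theorem of Courcelle~\cite{Courcelle} and Arnborg, Lagergren and Seese~\cite{ArLS}. For a fixed formula and width, it gives a finite tree automaton that reads a tree decomposition labelled with a set $A$ and decides whether $A$ satisfies the formula. Unary nodes, and subtrees that contain no weighted element, are absorbed into the transitions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorems~\ref{thm:correct} and~\ref{thm:time} and Propositions~\ref{prop:task} and~\ref{prop:tw} give~\eqref{eq:main} and the time bound.

For the last two claims, decrease $\delta$ to at most $\varepsilon/2$, so that $\sup_t|\hat F(t)-F_Y(t)|\le\varepsilon$. Given an explicit table and an error bound, one greedy scan finds a two-sided or one-sided approximation of least support~\cite{CW,CGW}. Bisection on the error bound therefore finds an approximation with at most $m$ values whose error is within $\varepsilon$ of the optimum. Applied to $\hat F$, this gives $d_K(Y,Y')\le\opt_m(Y)+3\varepsilon$.

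For the one-sided version, compute the least value $y_0$ of $Y$ by setting each $X_i$ to its least value. Put $F^+(t)=\min(1,\hat F(t)+\varepsilon)$ for $t\ge y_0$, and $F^+(t)=0$ otherwise. Then $F_Y\le F^+\le F_Y+2\varepsilon$. An optimal one-sided approximation of $Y$ has its first value at or before $y_0$. Raise its cdf by $2\varepsilon$ from that value on, truncating at $1$. This adds no support point, and gives a cdf between $F^+$ and $F^++\opt_m^+(Y)+2\varepsilon$. So one-sided bisection applied to $F^+$ gives $F_{Y'}\ge F_Y$ and $d_K(Y,Y')\le\opt_m^+(Y)+5\varepsilon$. Finally, rescale $\varepsilon$.
\end{proof}

\section{Discussion}\label{sec:disc}

Propagating compressed tables can beat simulation by a factor of $1/\varepsilon$, up to logarithms, while keeping a near-linear dependence on the size of the schedule. What made this possible is a different criterion for the intermediate tables. They are unbiased, and their error on each query is proportional to that query's own standard deviation. Optimal Kolmogorov compression is applied only at the end.

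The result has limits. The polylogarithmic factor is large and its degree grows with the width, and we have not implemented the algorithm or analysed it in finite precision. The one-sided guarantee holds with probability $1-\delta$, whereas that of~\cite{CSW} is certain. We do not know whether a deterministic algorithm can match Theorem~\ref{thm:main}, or whether the product $n/\varepsilon$ can be replaced by a sum as it can for one threshold of a Bernoulli sum~\cite{CMMZ}. We also leave open whether the Monte Carlo rate can be beaten on project networks of unbounded treewidth.

\end{document}
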